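\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathcal X}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\p}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\To}{\Rightarrow}
\DeclareMathOperator{\argmin}{arg\,min}

\title{Continuity conditions weaker than lower semi-continuity:\\
a short proof of the implication diagrams}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many theorems of optimization survive when lower semi-continuity (\p{LSC}) is replaced by a weaker hypothesis. Westerhout, Guo and Nguyen arranged 27 such conditions in two implication diagrams, one pointwise and one global, and showed that no further implications hold. We give a short, self-contained proof of this theorem. We record the limit values of the function at a point, together with the side from which each is approached. Every condition becomes an elementary statement about this set, and the statement is the same for nets and for sequences. The implications then follow by comparing inequalities, and all but one of the counterexamples come from a single construction.
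\end{abstract}

\section{Introduction}

The Weierstrass theorem, Ekeland's principle and many related results are usually stated for \p{LSC} functions, yet their proofs need only part of that assumption. The weaker conditions that have resulted were collected by Westerhout, Guo and Nguyen \cite{WGN}, whose main theorem determines the implications among them on an arbitrary topological space. Our purpose is to simplify its proof. We first recall their three families of conditions, and refer to \cite{WGN} for applications and a full history.

\subsection{Relaxations of \p{LSC}}
These conditions compare the behaviour of $f$ near $x$ with the values of $f$ that lie below $f(x)$. They include weak lower continuity \cite{CW}, the pseudo- and quasi-continuity conditions of Morgan and Scalzo \cite{MSa,MSb,MSc}, and partial lower continuity \cite{Nos}.

\subsection{\p{LSC} from above}
Here the \p{LSC} inequality is required only when the values of $f$ decrease \cite{CCY,KS}, decrease strictly \cite{GZ}, or decrease while staying close to the infimum \cite{BB}.

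\subsection{Distillations of \p{LSC}}
These conditions keep only what is needed to obtain minimizers. They comprise the regular global infimum condition \cite{AC}, its variants \cite{AFH,AB}, and the transfer conditions \cite{MSa,TZ}.

\subsection{The present proof}
In \cite{WGN} the non-trivial implications are proved singly or in analogous groups, using several characterizations, two lemmas on nets, and results from the literature. Twelve counterexamples are treated separately, on spaces that include a quotient space, a product with a co-countable factor, and $\ell^2$ with its weak topology.

We replace the separate arguments by one table (Proposition~\ref{prop:table}). It expresses each condition through a set $C_N$ of one-sided limit values along nets, and its sequential version by the same formula in a subset $C_S$. All arrows from a condition to its sequential version then come from $C_S\subseteq C_N$. All arrows that assume first countability come from $C_S=C_N$. Most of the remaining arrows are visible in the table. Finally, $C_S$ can be prescribed (Lemma~\ref{lem:fan}), so a counterexample is found by writing down a set that satisfies one row and violates another.

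Several ingredients have precedents. Cluster sets are classical, and splitting the points of the line recalls the double arrow space \cite{AU}. Descriptions of \p{TWLC}, \p{RGI} and \p{QRGI} by nets appear in \cite[\S2.2]{WGN}, extending \cite{AFH}. The reordering in Lemma~\ref{lem:types}(iv) is that of \cite[Lemma~4.1]{WGN}. Our construction combines the standard sequential fan with a co-countable filter; a fan is used for one example in \cite[\S4.3]{WGN}, and the co-countable topology in \cite[Ex.~2.3]{MSb}. The list of non-implications to be established is also from \cite{WGN}, and our examples largely keep the patterns of values used there. Our contribution is the common reduction. Only textbook facts about nets \cite{Wil} are used without proof.

Section~\ref{sec:def} contains the definitions and the table, Section~\ref{sec:diag} states the theorem, and Section~\ref{sec:proofs} proves it. The Appendix points to earlier sources for individual arrows.

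\section{Definitions}\label{sec:def}

Let $\X$ be a topological space and let $f:\X\to\Rb$ be a function that is not identically $+\infty$. For a given $x\in\X$, with neighbourhood system $\mathcal N(x)$, put
\[
m=\inf_\X f,\qquad v=f(x),\qquad
\ell=\sup_{U\in\mathcal N(x)}\inf_U f,\qquad
L=\{r\in f(\X):r<v\}.
\]
Let $L'$ be $L$ with its largest element, if there is one, removed. A \emph{jump} is an interval $(p,q)$ with $p<q$ whose endpoints belong to $f(\X)$ and which does not meet $f(\X)$. It is a jump \emph{at $x$} if $v$ is an endpoint. Thus $L'$ consists of those $r\in L$ for which $(r,v)$ is not a jump.

A net $(x_\alpha)$ is \emph{minimizing} if $f(x_\alpha)\to m$. ``Decreasing'' means non-increasing. A \emph{strictly} decreasing net is understood to have no largest index (see Remark~\ref{rem:conv}).

\subsection{Continuity conditions}

The conditions of \cite{WGN} come in pairs $P$, $P^s$, where $P^s$ is the sequential version. At the point $x$ they read as follows. ``Near $x$'' means on some neighbourhood of $x$, and an assertion about $(x_n)$ is required of every sequence $x_n\to x$.

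\begin{center}
\begin{tabular}{llll}
\toprule
$P$, $P^s$ & quantifier & $P$ & $P^s$\\
\midrule
\p{LSC}, \p{SLSC} & & $\ell\ge v$ & $\liminf f(x_n)\ge v$\\
\p{LPC}, \p{SLPC} & $\forall r\in L$ & $\ell>r$ & $\liminf f(x_n)>r$\\
\p{WLC}, \p{SWLC} & $\forall r\in L$ & $f\ge r$ near $x$ & eventually $f(x_n)\ge r$\\
\p{LQC}, \p{SLQC} & $\forall r\in L$ & $\ell\ge r$ & $\liminf f(x_n)\ge r$\\
\p{PLC}, \p{SPLC} & $\forall r\in L'$ & $f\ge r$ near $x$ & eventually $f(x_n)\ge r$\\
\p{TLC}, \p{STLC} & $v=m$ or $\exists r\in f(\X)$ & $f>r$ near $x$ & eventually $f(x_n)>r$\\
\p{TWLC}, \p{STWLC} & $\exists r\in f(\X)$ & $f\ge r$ near $x$ & $\liminf f(x_n)\ge r$\\
\bottomrule
\end{tabular}
\end{center}

\noindent The remaining pairs are these.
\begin{itemize}
\item \p{SM}: $v\le\lim f(x_\alpha)$ for every net $x_\alpha\to x$ with $(f(x_\alpha))$ decreasing. Equivalently, $v\le f(x_\alpha)$ for every term of such a net. With sequences, these two formulations are called \p{LSCA} and \p{LM}. We identify them and write \p{LM}.
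\item \p{DSC}, \p{SDSC}: as \p{SM}, \p{LM}, but only for strictly decreasing values.
\item \p{BLSCA}, \p{BSLSCA}: there is $a\in(m,\infty]$ such that the requirement in \p{SM}, \p{LM} holds whenever all the values are at most $a$.
\item \p{RGI}: $v=m$ or $\ell>m$. Its partner \p{ISLSC}: $v=m$ or no minimizing sequence converges to $x$.
\item \p{QRGI}: $x$ lies in the closure of $\argmin f$, or $\ell>m$. Its partner \p{SQRGI}: a sequence in $\argmin f$ converges to $x$, or no minimizing sequence converges to $x$.
\end{itemize}
A condition holds \emph{globally} if it holds at every point. The last pair, \p{UBLSCA} and \p{UBSLSCA}, is only global. It requires \p{BLSCA}, respectively \p{BSLSCA}, at every point with one and the same $a$.

\begin{remark}\label{rem:conv}
Our two conventions are tacit in \cite{WGN}, and the diagrams fail without them. If $f\equiv+\infty$, then $f$ is \p{LSC} but no $a\in(m,\infty]$ exists. Nets with a largest index are dismissed in \cite{WGN} as satisfying $\lim f(x_\alpha)=f(x)$. That is correct in $T_1$ spaces, where our convention therefore changes nothing. On an indiscrete two-point space, however, a non-constant function is \p{PLC}, while a one-term net would violate \p{DSC}.
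\end{remark}

\subsection{Equivalent definitions}

Replace each $t\in\Rb$ by three symbols $t^-,t,t^+$, said to have \emph{base} $t$, and order them by
\[
t^-<t<t^+<u^-\qquad\text{whenever }t<u .
\]
A net $(x_\alpha)$ has \emph{type} $t^-$, $t$ or $t^+$ if $f(x_\alpha)\to t$ and eventually $f(x_\alpha)<t$, $f(x_\alpha)=t$ or $f(x_\alpha)>t$, respectively. We use the same word for the net of values. Define
\[
C_N=\{\text{types of nets converging to }x\},\qquad
C_S=\{\text{types of sequences converging to }x\}.
\]
We treat the two sets together. The letter $C$ denotes either of them, and an \emph{approach} is accordingly a net or a sequence converging to $x$. We write $C>c$ or $C\ge c$ if the inequality holds for all elements of $C$. Note that always $C\ge m$.

\begin{lemma}\label{lem:types}
Let $t\in\Rb$.
\begin{enumerate}
\item[(i)] $C_S\subseteq C_N$, with equality if $\X$ is first countable.
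\item[(ii)] The lower limits of $f$ along approaches are exactly the bases of the elements of $C$. For nets, the least of them is $\ell$.
\item[(iii)] Every approach eventually satisfies $f>t$ iff $C>t$. The same holds with $\ge$ in place of $>$.
\item[(iv)] $t\in C$ iff $f=t$ along some approach, and $t^+\in C$ iff $f$ decreases strictly to $t$ along some approach.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Sequences are nets. Conversely, take a net converging to $x$ whose type has base $t$, and decreasing neighbourhood bases $(U_n)$ of $x$ and $(W_n)$ of $t$. Choose a term $x_n\in U_n$ of the net whose value lies in $W_n$ and compares with $t$ as the type prescribes. Then $x_n\to x$ with the same type.

(ii) Given an approach, pass to a subnet (subsequence) along which $f$ tends to its lower limit $t$, and then to one on which a fixed one of $f<t$, $f=t$, $f>t$ holds. It has a type with base $t$. Conversely, every base is a limit of $f$ along an approach.

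A net converging to $x$ has lower limit at least $\inf_Uf$ for every $U\in\mathcal N(x)$, hence at least $\ell$. Since $\inf_Uf\to\ell$ as $U$ shrinks, $(x,\ell)$ lies in the closure of the graph of $f$. So some net attains $\ell$.

(iii) An approach of type $c$ eventually satisfies $f<t$, $f=t$ or $f>t$ according as $c<t$, $c=t$ or $c>t$. This proves ``only if''. If an approach frequently satisfies $f\le t$, restrict it to those indices and extract a type as in (ii). That type is $\le t$. The same argument applies to $f<t$.

(iv) For the first assertion, pass to a tail. For the second, values that decrease strictly to $t$ have type $t^+$. Conversely, take an approach of type $t^+$ and pass to a tail on which $f>t$. A sequence of this kind has a subsequence with strictly decreasing values. For a net, reorder the indices by
\[
\alpha\prec\beta\iff\alpha\le\beta\ \text{ and }\ f(x_\beta)<f(x_\alpha).
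\]
For each $\alpha$, all sufficiently late $\beta$ satisfy $\alpha\prec\beta$. Hence the new order is directed and has no largest element. Its tails are contained in the old ones, so still $x_\alpha\to x$ and $f(x_\alpha)\to t$.
\end{proof}

If $v=m$, every pointwise condition holds at $x$, and any $a>m$ serves in \p{BLSCA} and \p{BSLSCA}. All other points are covered by the next result.

\begin{proposition}\label{prop:table}
Let $v>m$. Each condition $P$ below holds at $x$ iff its row holds for $C=C_N$, and $P^s$ holds at $x$ iff the same row holds for $C=C_S$.
\begin{center}\upshape
\begin{tabular}{ll}
\toprule
\p{LSC} & $C\ge v^-$\\
\p{LPC} & $C>r^+$ for all $r\in L$\\
\p{WLC} & $C\ge r$ for all $r\in L$\\
\p{LQC} & $C\ge r^-$ for all $r\in L$\\
\p{PLC} & $C\ge r$ for all $r\in L'$\\
\p{TLC} & $C>r$ for some $r\in f(\X)$\\
\p{TWLC} & $C\ge r$ for some $r\in f(\X)$\\
\midrule
\p{SM} & $t,t^+\notin C$ for all $t<v$\\
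\p{DSC} & $t^+\notin C$ for all $t<v$\\
\p{BLSCA} & for some $a>m$: $\ t,t^+\notin C$ for all $t<\min\{a,v\}$\\
\midrule
\p{RGI} & $m,m^+\notin C$\\
\p{QRGI} & $m\in C$ or $m^+\notin C$\\
\bottomrule
\end{tabular}
\end{center}
Likewise, \p{UBLSCA} and \p{UBSLSCA} say that the row \p{BLSCA} holds with a common $a$ at all points where $f>m$.
\end{proposition}

\begin{proof}
An inequality holds near $x$ iff it holds eventually along every net converging to $x$. So the first block is Lemma~\ref{lem:types}(ii) and (iii), except that \p{STWLC} comes out as ``$C\ge r^-$ for some $r\in f(\X)$''. This is equivalent to the stated row: if $r=m$, use $C\ge m$, and otherwise replace $r$ by a smaller value of $f$.

Values that decrease to $t$ have type $t$ or $t^+$, so the second block is Lemma~\ref{lem:types}(iv). For \p{BLSCA}, a constant $a$ in the definition also serves in the row, by passing to tails. If $a$ serves in the row, then any $a'\in(m,a)$ serves in the definition. These choices do not depend on $x$, which proves the last assertion.

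By Lemma~\ref{lem:types}(ii), a minimizing approach exists iff $m\in C$ or $m^+\in C$, and for nets this means $\ell=m$. By (iv), an approach within $\argmin f$ exists iff $m\in C$. This gives the third block.
\end{proof}

\section{Implication diagrams}\label{sec:diag}

We present the diagrams as lists of arrows, following their verification in \cite[\S\S4.1--4.2]{WGN}. For symmetry we include $\p{LPC}\To\p{TLC}$ and $\p{PLC}\To\p{TWLC}$, which are composites of arrows given there.

The \emph{pointwise diagram} concerns the conditions at a fixed $x$. Its unconditional arrows are:
\begin{enumerate}
\item[(A)] each arrow $P\To Q$ in the following chains, together with its copy $P^s\To Q^s$:
\begin{gather*}
\p{LSC}\To\p{LPC}\To\p{WLC}\To\p{LQC}\To\p{PLC}\To\p{DSC}\To\p{QRGI},\\
\p{LPC}\To\p{SM}\To\p{BLSCA}\To\p{RGI}\To\p{QRGI},\qquad \p{SM}\To\p{DSC},\\
\p{LPC}\To\p{TLC}\To\p{TWLC},\qquad \p{PLC}\To\p{TWLC};
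\end{gather*}
\item[(B)] $P\To P^s$ for every pair except \p{QRGI}, \p{SQRGI};
\item[(C)] $\p{RGI}\To\p{BLSCA}$, \ $\p{RGI}\To\p{TLC}$ \ and \ $\p{QRGI}\To\p{TWLC}$.
\end{enumerate}
Its conditional arrows are:
\begin{enumerate}
\item[(D1)] if $\X$ is first countable, $P\Leftrightarrow P^s$ for every pair;
\item[(D2)] if there is no jump at $x$, $\p{PLC}\To\p{LPC}$ and $\p{SPLC}\To\p{SLPC}$;
\item[(D3)] if $\argmin f=\emptyset$, $\p{TWLC}\To\p{BLSCA}$ and $\p{STWLC}\To\p{BSLSCA}$;
\item[(D4)] if a minimizing net converges to $x$, $\p{RGI}\To\p{LSC}$; if a minimizing sequence does, $\p{ISLSC}\To\p{LSC}$;
\item[(D5)] if a minimizing sequence converges to $x$, $\p{SQRGI}\To\p{STWLC}\To\p{TWLC}$.
\end{enumerate}

The \emph{global diagram} concerns the global conditions, including the pair \p{UBLSCA}, \p{UBSLSCA}. Its arrows are (A)--(C), (D1)--(D3) and (D5), with the chain
\begin{equation}\label{eq:ub}
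\p{SM}\To\p{UBLSCA}\To\p{BLSCA}
\end{equation}
added to (A). Here (D2) assumes that $f$ has no jumps, and (D5) that some minimizing sequence converges.

\begin{theorem}[Westerhout, Guo and Nguyen \cite{WGN}]\label{thm:main}
All arrows of both diagrams are valid. If, in either diagram, no path of unconditional arrows leads from $P$ to $Q$, then $P$ does not imply $Q$, even for bounded real-valued functions.
\end{theorem}

Our counterexamples will in addition be defined on Hausdorff spaces.

\section{Proofs}\label{sec:proofs}

\subsection{Implications at a point}

We may assume $v>m$, so that $L\neq\emptyset$, and work with the rows of Proposition~\ref{prop:table}.

\medskip\noindent\textbf{(A).} Let $C$ be either set. Only four arrows are not immediate from the rows.
\begin{itemize}
\item $\p{LQC}\To\p{PLC}$. For $r\in L'$ take $u\in L$ with $u>r$. Then $C\ge u^->r$.
\item $\p{PLC}\To\p{DSC}$. If $t^+\in C$ and $t<v$, then $f$ takes infinitely many values in $(t,v)$. Hence $t^+<r$ for some $r\in L'$, contrary to \p{PLC}.
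\item $\p{LPC}\To\p{SM}$. Let $t<v$. The first chain gives \p{DSC}, so $t^+\notin C$. If $t\in C$, then $t\in L$, and \p{LPC} would give $t>t^+$.
\item $\p{PLC}\To\p{TWLC}$. Use any $r\in L'$. If $L'=\emptyset$, then $L=\{m\}$ and $r=m$ serves.
\end{itemize}

\noindent\textbf{(B) and (D1).} Every row except \p{QRGI} passes from $C$ to its subsets. Both families of arrows therefore follow from Lemma~\ref{lem:types}(i).

\medskip\noindent\textbf{(C).} We have $C_N\ge\ell^-$, and \p{RGI} says that $\ell>m$. So \p{RGI} gives \p{BLSCA} with $a=\ell$, and \p{TLC} with any value $r<\ell$. Under \p{QRGI}, either \p{RGI} holds, and hence \p{TWLC}, or $m\in C_N$. In the second case $m$ is a value of $f$, and \p{TWLC} holds with $r=m$.

\medskip\noindent\textbf{(D2).} Here $L'=L$. For $r\in L$ take $u\in L$ with $u>r$. Then $C\ge u>r^+$.

\medskip\noindent\textbf{(D3).} If $C\ge r$ with $r\in f(\X)$, then $r>m$, and $a=r$ serves.

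\medskip\noindent\textbf{(D4).} The hypothesis puts $m$ or $m^+$ in $C$, so the row \p{RGI} fails. The premise can thus hold only when $v=m$, where \p{LSC} holds too.

\medskip\noindent\textbf{(D5).} Applied to the given minimizing sequence, the definition of either \p{SQRGI} or \p{STWLC} at $x$ shows that $m$ is attained. Then \p{TWLC} and \p{STWLC} hold at \emph{every} point, with $r=m$.

\subsection{Implications over the entire domain}

The chain \eqref{eq:ub} and its sequential copy follow from the definitions, with $a=\infty$ for the first arrow. For the pair \p{UBLSCA}, \p{UBSLSCA}, the arrows (B) and (D1) again follow from Lemma~\ref{lem:types}(i) and Proposition~\ref{prop:table}. The proof of (D5) already gave the global conclusion. Every other arrow is a pointwise arrow applied at each point.

\subsection{Counterexamples}

It is enough to treat the global diagram. Indeed, \eqref{eq:ub} creates no new paths between pointwise conditions, and if $P$ holds globally while $Q$ does not, then at some point $P$ holds and $Q$ fails.

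\begin{lemma}\label{lem:fan}
Let $\emptyset\ne L\subseteq[0,2)$, let $S$ be a set of types of sequences of numbers in $L$, and let $H\subseteq L$. There are a Hausdorff space $\X$, a point $x\in\X$ and a function $f$ with range $L\cup\{2\}$ such that all points other than $x$ are isolated and, at $x$,
\[
v=2,\qquad C_S=S\cup\{2\},\qquad H\subseteq C_N .
\]
If $S$ is finite and $H=\emptyset$, then $C_N=C_S$.
\end{lemma}

\begin{proof}
Let
\[
\X=\{x\}\sqcup L\sqcup(S\times\mathbb N)\sqcup(H\times\mathbb R).
\]
Put $f(x)=2$, $f(r)=r$ on $L$, and $f(t,s)=t$ on $H\times\mathbb R$. For $c\in S$, let $(f(c,n))_n$ be a sequence in $L$ of type $c$. Declare every set not containing $x$ to be open. A set containing $x$ is open if it omits only finitely many points of each spine $\{c\}\times\mathbb N$, and only countably many points of $H\times\mathbb R$. This topology is Hausdorff, since every singleton other than $\{x\}$ is open and closed.

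For $t\in H$, the point $x$ lies in the closure of $\{t\}\times\mathbb R$, so $H\subseteq C_N$. The spines and the constant sequence show that $S\cup\{2\}\subseteq C_S$.

Conversely, let $x_n\to x$ have a type other than $2$. We may assume that $x_n\ne x$ for all $n$. The sequence contains infinitely many distinct points of some spine $\{c\}\times\mathbb N$, for otherwise the complement of $\{x_n:n\in\mathbb N\}$ would be a neighbourhood of $x$. A subsequence therefore has type $c$, and so the type of $(x_n)$ is $c\in S$.

If $S$ is finite and $H=\emptyset$, then $\X$ is first countable and Lemma~\ref{lem:types}(i) applies.
\end{proof}

At an isolated point every pointwise condition holds, with any $a>m$. So on these spaces a global condition is decided by its row at $x$, and \p{UBLSCA} is equivalent to \p{BLSCA}. Each line below is checked by substitution in Proposition~\ref{prop:table}. Throughout, $m=0$, $v=2$ and $C_S=S\cup\{2\}$. In Examples 1--7 also $C_N=C_S$.

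\begin{center}
\begin{tabular}{rlllll}
\toprule
 & $L$ & $S$ & $H$ & holds & fails\\
\midrule
1 & $[0,1)$ & $\{1^-\}$ & $\emptyset$ & \p{LPC} & \p{SLSC}\\
2 & $\{0\}$ & $\{0\}$ & $\emptyset$ & \p{WLC} & \p{ISLSC}, \p{STLC}\\
3 & $[0,1]$ & $\{1^-\}$ & $\emptyset$ & \p{LQC} & \p{SWLC} \ ($r=1$)\\
4 & $\{0,1\}$ & $\{0\}$ & $\emptyset$ & \p{PLC} & \p{SLQC} \ ($r=1$)\\
5 & $[0,2)$ & $\{1^-\}$ & $\emptyset$ & \p{SM} & \p{SPLC} \ ($r=1$)\\
6 & $[0,2)$ & $\{1^+\}$ & $\emptyset$ & \p{UBLSCA} \ ($a=1$) & \p{SDSC}\\
7 & $[0,2)$ & $\{0^+\}$ & $\emptyset$ & \p{TLC} \ ($r=0$) & \p{SQRGI}, \p{QRGI}\\
8 & $[0,2)$ & $\{0^+\}$ & $\{0\}$ & \p{QRGI} & \p{SQRGI}\\
9 & $(0,2)$ & $\{t^-:t\in L\}$ & $\emptyset$ & \p{LM} & \p{STWLC}\\
10 & $(0,2)$ & $L$ & $\emptyset$ & \p{ISLSC} & \p{BSLSCA}\\
11 & $(0,2)$ & $\emptyset$ & $L$ & \p{SLSC} & \p{TWLC}\\
\bottomrule
\end{tabular}
\end{center}

Example 12, taken from \cite[\S4.3]{WGN}, is $f(z)=1/\lceil z\rceil$ on $(0,\infty)$. At every point $\ell>0=m$, so \p{RGI} and \p{BLSCA} hold. At a positive integer $n$ we have $v=1/n$ and $1/(n+1)\in C_S$. Hence no single $a>0$ serves, and \p{UBSLSCA} fails.

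It remains to check that these examples suffice. Suppose that no path leads from $P$ to $Q$, where paths use unconditional arrows and may have length zero.

\medskip\noindent\emph{Case 1: $Q$ is sequential.}
In the lists
\begin{gather*}
\underline{\p{WLC}},\ \underline{\p{LQC}},\ \underline{\p{PLC}},\ \p{DSC},\ \p{QRGI},\ \p{TWLC};\\
\underline{\p{SM}},\ \p{DSC},\ \underline{\p{UBLSCA}},\ \underline{\p{BLSCA}},\ \p{RGI},\ \p{QRGI},\ \underline{\p{TLC}},\ \p{TWLC},
\end{gather*}
each underlined condition leads to all entries of its list from itself onwards, and to their sequential versions. Also, \p{LPC} leads to everything except \p{LSC} and \p{SLSC}, while \p{LM} leads to \p{SDSC}, \p{UBSLSCA}, \p{BSLSCA}, \p{ISLSC} and \p{SQRGI}. Comparing with (A)--(C), every condition either leads to $Q$ or is reached from a condition listed beside $Q$ below.

\begin{center}
\begin{tabular}{ll@{\qquad}ll}
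\toprule
$Q$ & conditions (example) & $Q$ & conditions (example)\\
\midrule
\p{SLSC} & \p{LPC} (1) & \p{UBSLSCA} & \p{WLC} (2), \p{BLSCA} (12)\\
\p{SLPC} & \p{WLC} (2), \p{SM} (5) & \p{BSLSCA} & \p{WLC} (2), \p{TLC} (7), \p{ISLSC} (10)\\
\p{SWLC} & \p{LQC} (3), \p{SM} (5) & \p{ISLSC} & \p{WLC} (2), \p{TLC} (7)\\
\p{SLQC} & \p{PLC} (4), \p{SM} (5) & \p{SQRGI} & \p{TLC} (7), \p{QRGI} (8)\\
\p{SPLC} & \p{SM} (5) & \p{STLC} & \p{WLC} (2), \p{LM} (9)\\
\p{LM} & \p{WLC} (2), \p{UBLSCA} (6) & \p{STWLC} & \p{LM} (9)\\
\p{SDSC} & \p{UBLSCA} (6) & & \\
\bottomrule
\end{tabular}
\end{center}

\noindent Thus one of the examples beside $Q$ satisfies $P$. Each of them violates $Q$ or a consequence of $Q$.

\medskip\noindent\emph{Case 2: $P$ is sequential and $Q$ is not.}
Here $\p{SLSC}\To P$ and $Q\To\p{TWLC}$, so Example~11 applies.

\medskip\noindent\emph{Case 3: neither is sequential.}
If $Q=\p{QRGI}$, then $P$ is \p{TLC} or \p{TWLC}, and Example~7 applies. Otherwise $Q\To Q^s$. There is no path from $P$ to $Q^s$, because erasing the superscripts in it would give a path from $P$ to $Q$. By Case~1, some example satisfies $P$ and violates $Q^s$, and it therefore violates $Q$.

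This completes the proof of Theorem~\ref{thm:main}. \qed

\section*{Appendix}

Many individual arrows predate \cite{WGN}, whose appendix gives a detailed list. In particular, the equivalences on first countable spaces are credited there to \cite[Prop.~2.3]{MSc} for \p{LPC} and to \cite[Prop.~2.1]{MSa} for \p{TWLC}. The implications $\p{LPC}\To\p{RGI}\To\p{TLC}$ and $\p{LQC}\To\p{QRGI}\To\p{TWLC}$ are in \cite[Prop.~7]{AFH}. The relations among \p{LSCA}, \p{UBSLSCA}, \p{BSLSCA} and \p{ISLSC}, with counterexamples, are in \cite{BB}. None of these results was assumed above.

\end{document}
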